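\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{\bfseries Generalization in Representation Models without Concentration or Independence:
Application to Recurrent Networks Trained on One Trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the test error of a ridge readout trained on a fixed representation. Moakher, Tiomoko,
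Louart and Liao computed its high-dimensional limit for independent samples, concentrated features
and a linear teacher. We remove all three hypotheses. Features and targets may be arbitrary nonlinear
functions of a sliding window of one noise sequence, and only $p>2$ moments are required. The risk is
given by a matrix fixed-point equation, evaluated on a short \emph{loop} obtained by feeding the
representation with periodic noise. With four moments and logarithmic memory, the error for $N$
samples is $N^{-1/2}$ up to logarithms, which is optimal. With two moments the formula can fail. The
result reaches beyond Gaussian universality: it separates processes that have the same one-time law
and the same covariances at every lag. We apply it to nonlinear echo state networks trained on a
single heavy-tailed time series.
\end{abstract}

\section{Introduction}

Many learning systems train only their last layer. Random features, linear probes of pretrained
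networks and echo state networks (ESNs) \cite{Jaeger} all fit a linear readout to a representation
chosen in advance. When the number $n$ of features is comparable to the number $N$ of samples, Random
Matrix Theory predicts the test error of this readout exactly. Theorem~1 of Moakher, Tiomoko, Louart
and Liao \cite{MTLL} is such a prediction for a general representation. It assumes that the samples
are independent, that the feature vector has Lipschitz concentration, and that the target is linear
in the input up to independent noise.

These hypotheses are restrictive for recurrent models. An ESN is usually trained on the successive
states of a single run, and these states are dependent. Concentration fails if the input switches
between regimes or has a random volatility. Forecasting targets are often nonlinear, with a noise
level that depends on the past. The answer itself changes in such cases: we will see that neither
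the law of one sample nor the full autocovariance of the data determines the risk.

\paragraph{Our approach.}
The standard argument replaces the leverage $z^\top Qz/N$ of a feature vector $z$, where $Q$ is the
resolvent of the other samples, by its mean. We average only $Q$ and leave $z$ random. For a time
series the leverage becomes a random matrix indexed by neighboring times. The main difficulty is that
deleting a window of samples does not make the resolvent independent of that window, whose two ends
always touch the remaining data. We overcome this with an energy estimate, which shows that the
influence of the ends decays geometrically. We then close the window into a loop. This removes its
boundary and keeps the fixed-point equation monotone.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{General risk formula (Theorem~\ref{thm:main}).} We prove a non-asymptotic
deterministic equivalent for the risk of a ridge readout trained on one trajectory, for arbitrary
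representations and targets with $p>2$ moments. Corollary~\ref{cor:spectral} reduces it to second
moments when bilinear forms concentrate, and recovers the formula of \cite{MTLL}.
\item \textbf{Nonlinear ESNs (Theorem~\ref{thm:esn}).} We obtain the risk of contractive ESNs driven
by inputs with stochastic volatility or regime changes.
\item \textbf{Sharpness and non-universality (Section~\ref{sec:examples}).} The condition $p>2$
cannot be replaced by $p=2$, and the exponent $1/2$ at $p=4$ cannot be improved. Dependence that is
invisible to covariances can change the exponent of the double descent peak.
\end{enumerate}

\section{Related Work}

Exact analyses of ridge regression differ mainly in what they assume within one sample and between
samples. The classical results \cite{DW,HMRT} treat independent samples that are linear images of
vectors with independent entries. Schr\"oder et al.\ \cite{SDCL} allow a nonlinear student and
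teacher, both centered and Lipschitz concentrated, and obtain an error $N^{-1/2+o(1)}$. Cheng and
Montanari \cite{CM} and Misiakiewicz and Saeed \cite{MS} prove dimension-free relative bounds under
Hanson--Wright-type conditions. Following Bai and Zhou \cite{BZ}, recent work assumes only a control
of quadratic forms. Louart \cite{Louart} obtains equivalents for resolvents and ridge risks with
independent, non-identically distributed samples, and Fan et al.\ \cite{FMPW} prove local laws.
Morisset et al.\ \cite{MDH} treat data augmentation for concentrated features, with a deterministic
$2\times2$ weight matrix for each independent sample. All these formulas rest on the concentration of
quadratic forms. Without it, formulas are known for special families such as elliptical laws
\cite{ElK}.

For dependent samples, Atanasov et al.\ \cite{AZP} study Gaussian designs with a separable
space--time covariance. Moniri and Hassani \cite{MH} prove Gaussian universality for designs $AZB$,
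where $Z$ has i.i.d.\ sub-Gaussian entries. Lahiry and Tieplova \cite{LT} compute the ridge estimation
risk in a linear model with a particular temporally dependent design, and Couillet et al.\
\cite{CWAS} analyze linear ESNs on a deterministic input. Liu et al.\ \cite{LAP} describe the
spectrum of linear time series by a frequency-domain equation, of the kind that appears in
Corollary~\ref{cor:spectral}. We know of no earlier risk formula for a general nonlinear trajectory
whose quadratic forms do not concentrate.

Several of our tools come from elsewhere. For independent samples, our fixed-point equation has the
form of a regularized Maronna equation \cite{Maronna}. Sample-dependent weights of this type appear in
the heuristic learning curves of Malzahn and Opper \cite{MO} and in the study of row sampling by Niu
et al.\ \cite{NLLM}. The loop is a nonlinear analogue of the circulant approximation of a linear
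process, used for instance in \cite{LAP}. The energy estimate adapts Widman's hole-filling argument
\cite{Widman}. Obtaining the risk as the derivative of a deformed resolvent is standard; see
\cite{Louart}.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and
Frobenius norms, and $\|X\|_p=(\E|X|^p)^{1/p}$ for a random scalar or vector $X$. For a random matrix,
$\|X\|_p=(\E\|X\|^p)^{1/p}$. The Loewner order is $\preceq$. Unless stated otherwise, $C$ denotes a
constant that depends only on the parameters $K$ and $p$ below and may change from line to line.

\paragraph{Organization.}
Section~\ref{sec:setting} describes the model, Section~\ref{sec:results} states the results, and
Section~\ref{sec:examples} works out examples. The proofs are in the appendices.

\section{Problem Setting}\label{sec:setting}

\paragraph{Training and test setup.}
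We observe features $z_t\in\R^n$ and targets $y_t\in\R^q$ at times $t=1,\dots,N$, with $N\ge2$.

\begin{definition}[Finite-memory model]\label{def:model}
The data have \emph{memory} $m\ge1$ if
\begin{equation}\label{eq:model}
(z_t,y_t)=\Phi(\xi_{t-m+1},\dots,\xi_t),
\end{equation}
where the $(\xi_t)_{t\in\mathbb Z}$ are i.i.d.\ in an arbitrary measurable space and $\Phi$ is
measurable.
\end{definition}

\paragraph{Feature representation.}
The map $\Phi$ contains both the mechanism that generates the input and the fixed representation
$F$. For $m=1$, Definition~\ref{def:model} describes every i.i.d.\ sample. The model of \cite{MTLL} is
$\xi_t=(u_t,\epsilon_t)$, $z_t=F(u_t)$, $y_t=\Theta_*^\top u_t+\epsilon_t$. Larger $m$ allows
overlapping windows $z_t=F(u_{t-T+1},\dots,u_t)$ of one input series and, after a shift of the index,
targets that lie in its future. Infinite memory will be treated by approximation.

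\paragraph{Ridge readout.}
With $Z=[z_1,\dots,z_N]$, $Y=[y_1,\dots,y_N]$ and $\lambda>0$, set
\[
\hat W_{\rm out}:=\frac1NYZ^\top\Big(\frac1NZZ^\top+\lambda I_n\Big)^{-1}.
\]

\begin{definition}[Out-of-sample risk]
Let $(z',y')$ be a copy of $(z_1,y_1)$ independent of the training data. The risk is
\[
\cR:=\frac1q\,\E\big[\,|y'-\hat W_{\rm out}z'|^2\;\big|\;Z,Y\big].
\]
\end{definition}

The quantity studied in \cite{MTLL} is $\E\cR$. Our bounds control the random variable $\cR$ itself.

\section{Main Technical Results}\label{sec:results}

\subsection{Non-asymptotic characterization of out-of-sample risk}

\paragraph{Assumptions.} Fix $p\in(2,4]$ and $K\ge1$.

\begin{assumption}\label{as:moments}
We have $\|v^\top z_1\|_p\le K$ for every unit vector $v\in\R^n$, and each coordinate of $y_1$ has
$L^p$ norm at most $K$.
\end{assumption}

This condition involves only one-dimensional marginals at a single time. It requires no centering and
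is preserved under arbitrary mixtures.

\begin{assumption}\label{as:scale}
We have $\lambda\ge1/K$ and $\|z_1\|_p\le K\sqrt N$.
\end{assumption}

Assumption~\ref{as:moments} gives $\|z_1\|_p\le K\sqrt n$. Hence the norm condition holds, after
enlarging $K$, whenever $n=O(N)$. There is no other restriction on $n$ or $q$.

\paragraph{Deterministic expressions.}
Let $L\ge m$. Extend $\xi_1,\dots,\xi_L$ to an $L$-periodic sequence and apply \eqref{eq:model} to it.
We call the $L$ samples of one period the \emph{loop}, and collect them in $Z_\circ\in\R^{n\times L}$
and $Y_\circ\in\R^{q\times L}$. Consider the equations
\begin{align}
\bar Q&=\Big(\frac1L\E[Z_\circ DZ_\circ^\top]+\lambda I_n\Big)^{-1},
\qquad D:=\Big(I_L+\frac1NZ_\circ^\top\bar QZ_\circ\Big)^{-1},\label{eq:Q}\\
\Omega&=\frac1{NL}\,\bar Q\,\E\big[Z_\circ D\,(E_\circ^\top E_\circ+Z_\circ^\top\Omega Z_\circ)\,
DZ_\circ^\top\big]\,\bar Q,\label{eq:Omega}
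\end{align}
where
\[
\bar W:=\frac1L\E[Y_\circ DZ_\circ^\top]\,\bar Q,\qquad E_\circ:=Y_\circ-\bar WZ_\circ .
\]
The matrices $\bar Q$, $\bar W$ and $\Omega$ are deterministic, while the weight matrix $D$ is random.
With $\Sigma_z:=\E[z'z'^\top]$, define
\begin{equation}\label{eq:Rbar}
\bar\cR:=\frac1q\Big(\E|y'-\bar Wz'|^2+\Tr(\Sigma_z\Omega)\Big),
\qquad \beta:=\frac{(p-2)^2}{2p}.
\end{equation}

\begin{theorem}[Fixed Representation Generalization on One Trajectory]\label{thm:main}
There are constants $C_0$ and $C$, depending only on $K$ and $p$, with the following property. Let
the data have memory $m$ and satisfy Assumptions~\ref{as:moments} and~\ref{as:scale}. Let
$L\ge C_0m^3\log N$; if $m=1$, any $L\ge1$ is allowed.
\begin{enumerate}
\item[(a)] Equation \eqref{eq:Q} has a unique positive definite solution $\bar Q$, equation
\eqref{eq:Omega} has a unique symmetric solution $\Omega$, and
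\[
\E\,|\cR-\bar\cR|\le C\,L^6\,N^{-\beta}\log N .
\]
\item[(b)] Suppose the readout is trained instead on matrices $\check Z,\check Y$ defined on the same
probability space, where each entry of $\check Y$ has $L^p$ norm at most $K$. Then the same bound
holds with the additional term $C\varepsilon^{(p-2)/p}$, where
$\varepsilon:=\frac1N\E\big[\|\check Z-Z\|^2+\|\check Y-Y\|^2\big]$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}. We bound the influence of each sample on the resolvent, deduce that its
entries concentrate, and show that its mean nearly solves the loop equation. Monotonicity makes this
equation stable, and a derivative in the penalty gives the risk.
\end{proof}

For $p=4$ and $m=O(\log N)$, the smallest admissible $L$ gives an error $N^{-1/2}$ up to a power of
$\log N$. For any $p>2$ the error tends to zero if $m\le N^c$ with $c<\beta/18$.

\begin{remark}[Interpretation]
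The matrix $\bar W$ is a population ridge estimator in which residuals are weighted by $D$. Samples of
high leverage are discounted, and so are samples that repeat their neighbors. The term
$\Tr(\Sigma_z\Omega)$ is the cost of the fluctuations around $\bar W$. For $m=L=1$ the weight is the
random scalar $(1+z^\top\bar Qz/N)^{-1}$, which takes the place of the constant $(1+\delta)^{-1}$ of
\cite{MTLL}.
\end{remark}

\paragraph{Reduction to second moments.}
The randomness of $D$ is measured by
\[
\chi:=\frac1N\sup_{M=M^\top,\ \|M\|\le1}\ \max_{i,j\le L}
\big\|(Z_\circ^\top MZ_\circ-\E[Z_\circ^\top MZ_\circ])_{ij}\big\|_{p/2}.
\]
For $\omega\in\frac{2\pi}L\{0,\dots,L-1\}$, let $f_\omega:=L^{-1/2}(e^{-\mathrm i\omega t})_{t\le L}$,
$\hat z_\omega:=Z_\circ f_\omega$ and $\hat y_\omega:=Y_\circ f_\omega$. Put
$\Sigma_z(\omega):=\E[\hat z_\omega\hat z_\omega^*]$ and
$\Sigma_{yz}(\omega):=\E[\hat y_\omega\hat z_\omega^*]$. For centered data and $L\ge2m-1$ these are the
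spectral densities of the process. Define
\begin{gather*}
\bar Q_2=\Big(\frac1L\sum_\omega\frac{\Sigma_z(\omega)}{1+\delta_\omega}+\lambda I_n\Big)^{-1},\qquad
\delta_\omega=\frac1N\Tr(\Sigma_z(\omega)\bar Q_2),\qquad
\bar W_2:=\frac1L\sum_\omega\frac{\Sigma_{yz}(\omega)}{1+\delta_\omega}\,\bar Q_2,\\
\alpha_{\omega\omega'}:=\frac{\Tr(\Sigma_z(\omega)\bar Q_2\Sigma_z(\omega')\bar Q_2)}
{NL(1+\delta_{\omega'})^2},\qquad
\varrho_\omega:=\E|\hat y_\omega-\bar W_2\hat z_\omega|^2,\qquad
\bar\cR_2:=\frac1{qL}\mathbf 1^\top(I_L-\alpha)^{-1}\varrho .
\end{gather*}

\begin{corollary}[Spectral form]\label{cor:spectral}
In the setting of Theorem~\ref{thm:main}, there is a unique real positive definite solution
$\bar Q_2$, and $I_L-\alpha$ is invertible. Both bounds of the theorem hold for $\bar\cR_2$ in place of
$\bar\cR$, with the additional term $CL^2\chi^{(p-2)/2}\log N$.
\end{corollary}

\begin{proof} See Appendix~\ref{app:cor}. \end{proof}

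\begin{remark}[Special Cases]
Take $m=L=1$ and $n=O(N)$, and let $z$ be concentrated with bounded mean, as in \cite{MTLL}. Its
marginals are sub-Gaussian. For $0\preceq M\preceq I$, the variable $|M^{1/2}z|$ is a $1$-Lipschitz
function of $z$ with mean $O(\sqrt N)$, so its square has standard deviation $O(\sqrt N)$. Thus
$\chi=O(N^{-1/2})$, and for every target with bounded $p$-th moments the risk is approximated by
\[
\bar\cR_2=\frac{\E|y-\bar W_2z|^2}{q(1-\alpha)},\qquad
\bar W_2=\frac{\E[yz^\top]\bar Q_2}{1+\delta}.
\]
For $y=\Theta_*^\top u+\epsilon$, expanding the square gives the expression
$\mathcal B^2+\mathcal V+\sigma^2$ of \cite[Theorem~1]{MTLL}, with the bias normalized by $q$ as in
the appendix of that paper.
\end{remark}

\subsection{Application to Recurrent Representations}

\begin{definition}[Echo State Network]
Given fixed matrices $W$ and $W_{\rm in}$ and an entrywise activation $f$, the state $x_t\in\R^n$
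driven by a vector input $u_t$ obeys $x_t=f(W_{\rm in}u_t+Wx_{t-1})$. We write $x_t^{(T)}$ for the
state at time $t$ of the run started from $x_{t-T}=0$.
\end{definition}

\begin{assumption}[Nonlinear ESN setting]\label{as:esn}
The activation is odd and $1$-Lipschitz, $\|W\|\le\varphi$ with $\varphi\in(0,1)$,
$\|W_{\rm in}\|\le K$, $n\le KN$ and $\lambda\ge1/K$. The noise is $\xi_t=(g_t,\eta_t)$, where $g_t$ is
a standard Gaussian vector and $\eta_t$ is independent of $g_t$ with an arbitrary law. For some
$1\le h\le K\log N$,
\[
u_t=\sum_{k=0}^{h-1}M_{t,k}\,g_{t-k},\qquad M_{t,k}=M_k(\eta_{t-h+1},\dots,\eta_t),\qquad
\Big\|\sum_k\|M_{t,k}\|\Big\|_p\le K .
\]
The target $y_t$ is any fixed measurable function of $(\xi_{t-h+1},\dots,\xi_t)$ whose coordinates have
$L^p$ norm at most $K$.
\end{assumption}

The variables $\eta_t$ can encode a heavy-tailed volatility, or a regime that changes the whole
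covariance of the input. Under this assumption, $x_t^{(T)}$ converges in $L^2$ to a stationary state
$x_t$ as $T\to\infty$.

\begin{theorem}[Nonlinear ESN Generalization]\label{thm:esn}
Under Assumption~\ref{as:esn}, train the readout on the single run $(x_t,y_t)_{1\le t\le N}$ and test
it on an independent copy of $(x_1,y_1)$. Let $T=\lceil\log N/\log(1/\varphi)\rceil$ and
$L=\lceil C'\log^4N\rceil$, and compute $\bar\cR$ for the features $z_t=x_t^{(T)}$. For suitable
constants $C',C$ depending only on $K,p,\varphi$,
\[
\E\,|\cR-\bar\cR|\le C\,N^{-\beta}\log^{25}N .
\]
If the matrices $M_{t,k}$ are deterministic, the same bound holds for $\bar\cR_2$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:esn}. Conditioning on $\eta$ gives the moment bounds, and contraction controls
the error made by truncating the memory.
\end{proof}

\section{Examples: Comparing Independent and Dependent Samples}\label{sec:examples}

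The following examples are solved in closed form, with $q=1$.

\subsection{Double Descent under Hidden Dependence}

Let $g_t\sim\mathcal N(0,I_n)$, let $\sigma_t$ and $y_t$ be uniform signs, all independent, and let
$n/N=\gamma$. Compare
\[
\text{(i)}\quad z_t=g_t,\qquad\qquad\text{(ii)}\quad z_t=\sigma_t\,(g_t+g_{t-1})/\sqrt2 .
\]
The pair $(z_t,y_t)$ has the same law in both cases, and all covariances at nonzero lags vanish.

In case (ii), multiplying $z_t$ and $y_t$ by $\sigma_t$ does not change $\hat W_{\rm out}$, and the new
targets are again independent signs. We may therefore drop $\sigma_t$ for this target. Both processes
are then Gaussian, so $\chi=O(N^{-1/2})$ as in Appendix~\ref{app:esn}. We have
$\Sigma_z(\omega)=\psi_\omega I_n$, with $\psi=1$ in case (i) and $\psi=1+\cos\omega$ in case (ii).

Write $\langle\cdot\rangle$ for the average over $\omega$. Then $\bar Q_2=(\kappa/\gamma)I_n$,
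$\bar W_2=0$, $\varrho=\mathbf 1$, and $\alpha$ has rank one. Inverting $I_L-\alpha$ gives
\[
\gamma=\lambda\kappa+\Big\langle\frac{\kappa\psi}{1+\kappa\psi}\Big\rangle,\qquad
\bar\cR_2=1+\frac{\kappa\mu}{\lambda+\mu},\qquad
\mu:=\Big\langle\frac{\psi}{(1+\kappa\psi)^2}\Big\rangle .
\]
In case (ii) the two averages tend to $1-(1+2\kappa)^{-1/2}$ and $(1+2\kappa)^{-3/2}$ as $L\to\infty$.
For $\gamma=1$ and $\lambda=1/12$ we find $\kappa=3$ and limiting risk $16/7$ in case (i), against
$\kappa=4$ and $29/13$ in case (ii). For $\gamma<1$, letting $\lambda\to0$ after $N\to\infty$ gives
\[
\text{(i)}\quad\frac1{1-\gamma},\qquad\qquad\text{(ii)}\quad\frac12+\frac1{2(1-\gamma)^2}.
\]
The peak at $\gamma=1$ thus has a different exponent. No formula that uses only the one-time law and
the autocovariances can cover both cases.

\subsection{Sharpness of the Moment Condition and of the Rate}

\paragraph{Two moments are not enough.}
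Let $m=L=1$, $n=N$ and $\lambda=1$. Let $z_t$ be $\sqrt N$ times a uniformly chosen coordinate vector,
and let $y_t$ be an independent sign. Both assumptions hold with $p=2$ and $K=1$. Equations
\eqref{eq:Q}--\eqref{eq:Rbar} give $\bar Q=\kappa I_n$ and $D=\kappa$ with $\kappa=(\sqrt5-1)/2$, and
then $\bar\cR=1/(1-\kappa^4)>1.17$. The matrix $ZZ^\top$ is diagonal, so a direct computation gives
$\E\cR=1+\E[k/(1+k)^2]$ with $k\sim\mathrm{Bin}(N,1/N)$. Since $k/(1+k)^2\le\frac14\mathbf 1_{k\ge1}$,
we get $\limsup\E\cR\le1+(1-e^{-1})/4<1.16$.

\paragraph{The exponent $1/2$ is optimal.}
Let $n=1$, $z_t=1$ and $\lambda=1$, and let the $y_t$ be i.i.d.\ uniform on $\{0,2\}$ with sample mean
$\bar y$. Then $\cR=1+(1-\bar y/2)^2$, so $\sqrt N(\cR-5/4)$ converges in law to $\mathcal N(0,1/4)$.
No deterministic quantity approximates $\cR$ with mean error $o(N^{-1/2})$.

\section{Conclusion}

The risk of a ridge readout trained on one trajectory is determined by the response of the
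representation to periodic noise of short period. This holds for arbitrary targets and without
concentration, under any moment bound of order greater than two. The classical formulas follow when
the weight matrix $D$ is nearly deterministic. Our bounds are additive, and they require bounded
$\|\Sigma_z\|$ and a penalty bounded away from zero. They therefore do not contain the relative and
ridgeless bounds of \cite{CM,MS} for independent concentrated features. We have not optimized the
powers of $L$, and we do not claim that $\beta$ is optimal for $p<4$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Set $s=p/2\in(1,2]$ and $r=p/(p-2)\ge2$. Then
\[
\frac2p+\frac1r=\frac1s+\frac1r=1,\qquad\frac sr=s-1,\qquad
\beta=\frac{(s-1)^2}s\le\frac{s-1}2\le\frac12 .
\]
We often use the following bound, which comes from $|X|^r\le4^{r-s}|X|^s$:
\begin{equation}\label{eq:interp}
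|X|\le4\quad\Longrightarrow\quad\|X\|_r\le4\|X\|_s^{s-1}.
\end{equation}
For $M,M'\succeq0$, the resolvent identity and $0\preceq(I+M)^{-1}\preceq I$ give
\begin{equation}\label{eq:res}
\|(I+M)^{-1}-(I+M')^{-1}\|\le\min(1,\|M-M'\|).
\end{equation}

\subsection{Decomposition}

The matrices $\bar Q$ and $D$ do not involve the targets. Equation \eqref{eq:Omega} is linear, and
$E_\circ^\top E_\circ$ is a sum over the $q$ outputs. So $\cR$ and $\bar\cR$ are averages over the
outputs, and we may take $q=1$. Replacing $z_t$ by $z_t/\sqrt\lambda$ and $\lambda$ by $1$ changes
neither quantity, so we also take $\lambda=1$.

Let $a_t:=(z_t,y_t)/\sqrt N\in\R^{n+1}$. Let $A_U$ be the matrix with columns $(a_t)_{t\in U}$, and let
$A_\circ$ be the corresponding matrix for the loop. For deterministic $v$, the assumptions and the
triangle inequality in $L^s$ give
\begin{equation}\label{eq:mom}
\|v^\top a_t\|_p\le\frac{C|v|}{\sqrt N},\qquad\|a_t\|_p\le C,\qquad
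\|A_U^\top v\|_p\le C|v|\sqrt{\frac{\#U}N}.
\end{equation}
These bounds also hold on the loop, where each sample has the same law as on the line. By H\"older's
inequality with exponents $(p,r,p)$, every random $L\times L$ matrix $\Delta$ satisfies
\begin{equation}\label{eq:weight}
\frac NL\big\|\E[A_\circ\Delta A_\circ^\top]\big\|\le C\|\Delta\|_r .
\end{equation}

Let $B:=N\E[a_1a_1^\top]$, so that $\|B\|\le C$, and let $\zeta_0:=1/(4\max(1,\|B\|))$. Let $e$ be the
last coordinate vector of $\R^{n+1}$. With $A:=A_{\{1,\dots,N\}}$, define
\[
\phi(\zeta):=e^\top(I+\zeta B+AA^\top)^{-1}e,\qquad\zeta\in\mathbb C,\ |\zeta|<2\zeta_0 .
\]
Put $w:=(-\hat W_{\rm out},1)^\top$. Block inversion gives $(I+AA^\top)^{-1}e=\phi(0)w$. Hence
\begin{equation}\label{eq:Rphi}
\cR=w^\top Bw=-\frac{\phi'(0)}{\phi(0)^2},\qquad
|w|^2\le w^\top(I+AA^\top)w=\frac1{\phi(0)}\le1+\frac1N\sum_ty_t^2 .
\end{equation}
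In particular $\|\cR\|_s\le C$.

\subsection{The deterministic equation}

For a matrix $P$ of size $n+1$, let $P_{zz}$ be its upper left $n\times n$ block. Define
\[
J(P):=\diag(P_{zz}^{-1},0),\qquad\Gamma(M):=A_\circ^\top MA_\circ,\qquad
\cS(P):=\frac NL\E\big[A_\circ\big(I+\Gamma(J(P))\big)^{-1}A_\circ^\top\big].
\]

\begin{lemma}[Fixed point]\label{lem:fp}
Let $I/2\preceq\Lambda\preceq3I/2$.
\begin{enumerate}
\item[(i)] The equation $P=\Lambda+\cS(P)$ has a unique positive definite solution $\bar P_\Lambda$,
and $\Lambda\preceq\bar P_\Lambda\preceq CI$.
\item[(ii)] If $P\succeq I/2$, then $\|P^{-1}-\bar P_\Lambda^{-1}\|\le C\|P-\Lambda-\cS(P)\|$.
\item[(iii)] The function $\bar\phi(\zeta):=e^\top\bar P_{I+\zeta B}^{-1}e$ extends analytically to
$|\zeta|<2\zeta_0$. On this disc, $|\bar\phi|\le2$ and $|\phi|\le2$.
\item[(iv)] Equations \eqref{eq:Q} and \eqref{eq:Omega} have unique solutions, and
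$\bar\cR=-\bar\phi'(0)/\bar\phi(0)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Inversion reverses the Loewner order, so $\cS$ is increasing on positive definite matrices. By
\eqref{eq:weight}, $0\preceq\cS\preceq CI$. The iterates $P_0=\Lambda$, $P_{k+1}=\Lambda+\cS(P_k)$
therefore increase to a limit, which is a solution by dominated convergence.

For $c\ge1$ and $M\succeq0$ we have $(I+M/c)^{-1}\preceq c(I+M)^{-1}$, so $\cS(cP)\preceq c\cS(P)$.
Suppose that $P=\Lambda+\cS(P)$ and $P'=\Lambda'+\cS(P')$, with all four matrices positive definite,
and that $\Lambda'\preceq c\Lambda$ for some $c\ge1$. We claim that $P'\preceq cP$. Let $c'$ be the
least number with $P'\preceq c'P$. If $c'>c$, then
\[
P'\preceq c\Lambda+c'\cS(P)=c'P-(c'-c)\Lambda,
\]
which contradicts minimality. This proves the claim, and $c=1$ gives uniqueness.

(ii) Let $\epsilon=\|P-\Lambda-\cS(P)\|$. Both inverses have norm at most $2$, so we may assume
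$\epsilon\le1/4$. With $c=1+4\epsilon$, the matrix $\Lambda'=P-\cS(P)$ lies between $\Lambda/c$ and
$c\Lambda$. The claim, used in both directions, gives
$\bar P_\Lambda/c\preceq P\preceq c\bar P_\Lambda$. Inverting proves (ii).

(iii) If $M$ is complex symmetric and $\re M\succeq cI$ with $c>0$, then $\|M^{-1}\|\le1/c$ and
$\re M^{-1}\succeq0$. This gives $|\phi|\le2$. It also shows that $\re P\succeq I/2$ implies
$\re\Gamma(J(P))\succeq0$, and then $\re\cS(P)\succeq0$ and $\|\cS(P)\|\le C$. By induction, the iterates
$P_k$ for $\Lambda=I+\zeta B$ are analytic and uniformly bounded on the disc, with
$\re P_k\succeq I/2$. Here the integrand in $\cS$ is dominated by $\|A_\circ\|^2$, so the expectation
preserves analyticity and commutes with differentiation. The iterates converge for real $\zeta$, hence
on the whole disc by Vitali's theorem. The limit has real part at least $I/2$, so its inverse has norm
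at most $2$.

(iv) The $zz$ block of the equation $P=I+\cS(P)$ is \eqref{eq:Q} with $\bar Q=P_{zz}^{-1}$.
Conversely, a solution of \eqref{eq:Q} yields the solution $P=I+\frac NL\E[A_\circ DA_\circ^\top]$. So
$\bar Q$ exists and is unique. Write $\bar P=\bar P_I$ and $J=J(\bar P)$. Block inversion gives
$\bar P^{-1}e=\bar\phi(0)\bar w$ with $\bar w=(-\bar W,1)^\top$.

The derivative $\dot P$ of $\bar P_{I+\zeta B}$ at $\zeta=0$ satisfies
\[
\dot P=B+\cT(\dot P),\qquad\cT(M):=\frac NL\E[A_\circ D\,\Gamma(JMJ)\,DA_\circ^\top].
\]
The linear map $\cT$ preserves the Loewner order. Since $J\bar PJ=J$ and $D\Gamma(J)D=D-D^2\preceq D$,
\[
\cT(\bar P)\preceq\cS(\bar P)=\bar P-I\preceq(1-1/C)\bar P .
\]
Every symmetric matrix lies between two multiples of $\bar P$. Hence $\cT^k\to0$ geometrically, and
$\mathrm{Id}-\cT$ is invertible on symmetric matrices. The identity
\begin{equation}\label{eq:adjoint}
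\Tr(M'\cT(M))=\frac NL\E\Tr\big(\Gamma(M')D\,\Gamma(JMJ)D\big)
\end{equation}
shows that the adjoint is $\cT^*(M')=\frac NLJ\,\E[A_\circ D\,\Gamma(M')DA_\circ^\top]\,J$.

The equation $M'=\bar w\bar w^\top+\cT^*(M')$ thus has a unique symmetric solution. It is of the form
$M'=\bar w\bar w^\top+\diag(\Omega,0)$. For matrices of this form,
$\Gamma(M')=(E_\circ^\top E_\circ+Z_\circ^\top\Omega Z_\circ)/N$, so the equation is exactly
\eqref{eq:Omega}. Finally,
\[
-\frac{\bar\phi'(0)}{\bar\phi(0)^2}=\bar w^\top\dot P\bar w
=\Tr\big(\bar w\bar w^\top(\mathrm{Id}-\cT)^{-1}(B)\big)=\Tr(M'B)=\bar\cR .\qedhere
\]
\end{proof}

\subsection{The random resolvent}

Let $G:=(\Lambda+AA^\top)^{-1}$, where $\Lambda$ is deterministic and $I/2\preceq\Lambda\preceq3I/2$.
The goal of this subsection is
\begin{equation}\label{eq:goal}
\big\|e^\top(G-\bar P_\Lambda^{-1})e\big\|_r\le CL^6N^{-\beta}.
\end{equation}
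The left side is at most $2$, so we may assume $L\le N$.

Set $\ell=0$ if $m=1$. Otherwise set $\ell=km$ with $k=\lceil C_1m^2\log N\rceil$, where $C_1$ is fixed
in the proof of Lemma~\ref{lem:influence}. Choose $C_0$ so that $L\ge2\ell+m$.

\paragraph{Step 1: Disentangling dependence.}
In this step, time runs either on the line $\mathbb Z$ or on the loop $\mathbb Z/L\mathbb Z$, with its
natural distance $d$. In both cases, families of samples whose index sets are pairwise at distance at
least $m$ use disjoint noise variables, so they are independent. We allow any deterministic
$\Lambda\succeq I/2$, with no upper bound.

For a finite index set $V$, write $G_V:=(\Lambda+A_VA_V^\top)^{-1}$. This matrix decreases as $V$
grows. It satisfies $\|G_V\|\le2$, and $a_t^\top G_Va_t\le1$ for $t\in V$. For $U\subset V$, the
Woodbury identity gives
\begin{align}
A_U^\top G_V&=(I+A_U^\top G_{V\setminus U}A_U)^{-1}A_U^\top G_{V\setminus U},\label{eq:wood1}\\
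G_{V\setminus U}-G_V&=G_VA_U\,(I+A_U^\top G_{V\setminus U}A_U)\,A_U^\top G_V .\label{eq:wood2}
\end{align}

\begin{lemma}[Influence of one sample]\label{lem:influence}
Let $i\in V$. Let $v$ be either a deterministic unit vector, or a sample $a_{t_0}$ with $t_0\in V$ and
$d(t_0,i)>\ell$. Then $\theta:=v^\top(G_{V\setminus\{i\}}-G_V)v$ satisfies $\|\theta\|_s\le CL^2/N$.
\end{lemma}

\begin{proof}
Let $U=\{t\in V:d(t,i)\le\ell\}$ and $H=G_{V\setminus U}$, and note that $\#U\le L$. For both choices
of $v$ we have $0\le\theta\le v^\top Hv\le2$ and $|Hv|\le2$. Moreover, $H$ and $v$ depend only on
samples at distance more than $\ell$ from $i$. If $m=1$, then $\theta\le(a_i^\top Hv)^2$ with $a_i$
independent of $Hv$, and \eqref{eq:mom} concludes. Assume from now on that $m\ge2$.

\emph{Local energies.} Put
\[
M=A_U^\top HA_U,\qquad b=A_U^\top Hv,\qquad\rho=A_U^\top G_Vv .
\]
By \eqref{eq:wood1}, $(I+M)\rho=b$. Also $|\rho|^2\le v^\top G_Vv\le2$, because
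$A_UA_U^\top\preceq G_V^{-1}$. For $0\le j\le k$, let $U_j=\{t\in V:d(t,i)\le jm\}$. Define the shells
$S_0=\{i\}$ and $S_j=U_j\setminus U_{j-1}$, each of size at most $2m$. Subscripts denote subvectors and
submatrices. Set
\[
T_j=|\rho_{U_j}|^2,\qquad\cE_j=\rho_{U_j}^\top(I+M_{U_jU_j})\rho_{U_j}.
\]
We have $G_{V\setminus\{i\}}\preceq G_{V\setminus U_j}\preceq H$. Applying \eqref{eq:wood2} to $U_j$
therefore gives $\theta\le v^\top(G_{V\setminus U_j}-G_V)v\le\cE_j$. Thus
\begin{equation}\label{eq:energy-lower}
\cE_j\ge\max(T_j,\theta).
\end{equation}

\emph{Small terms.} Call $(t,t')\in S_j\times S_{j'}$ a \emph{far pair} if $j'\ge j+2$. For such a
pair, $t$ is at distance more than $m$ from $t'$ and from $V\setminus U$. So $a_t$ is independent of
$Ha_{t'}$, and \eqref{eq:mom}, applied conditionally, gives
$\|M_{tt'}\|_p\le CN^{-1/2}\|Ha_{t'}\|_p\le CN^{-1/2}$. In the same way, $\|b_t\|_p\le CN^{-1/2}$ for
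$t\in U_{k-1}$. Hence
\[
\nu:=|b_{U_{k-1}}|+\Big(2\sum_{(t,t')\text{ far}}M_{tt'}^2\Big)^{1/2}
\qquad\text{satisfies}\qquad\|\nu^2\|_s\le CL^2/N .
\]

\emph{Energy inequality.} Let $j\le k-1$. Restrict $(I+M)\rho=b$ to the rows in $U_j$ and multiply by
$\rho_{U_j}^\top$:
\[
\cE_j=\rho_{U_j}^\top\big(b_{U_j}-M_{U_j,U\setminus U_j}\,\rho_{U\setminus U_j}\big).
\]
Each entry of $M_{U_j,U\setminus U_j}$ either lies in the block $M_{S_jS_{j+1}}$ or comes from a far
pair. That block has norm at most
$2\|A_{S_j}\|_F\|A_{S_{j+1}}\|_F\le\tau_j:=\|A_{S_j\cup S_{j+1}}\|_F^2$. Therefore
$\cE_j\le\sqrt{T_j}\,(\nu+\tau_j\sqrt{T_{j+1}-T_j})$. Since $T_j\le\cE_j$, we get
\begin{equation}\label{eq:energy-upper}
\sqrt{\cE_j}\le\nu+\tau_j\sqrt{T_{j+1}-T_j}.
\end{equation}

\emph{Geometric growth.} By \eqref{eq:mom} and Markov's inequality, there is a number $\tau=Cm\ge1$
such that $\mathbb P(\tau_j\le\tau)\ge1/2$ for every $j$. Call $j$ \emph{good} if $\tau_j\le\tau$. The
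variables $\tau_0,\tau_3,\tau_6,\dots$ are independent, and at least $k/3$ of them have index at most
$k-1$. By Hoeffding's inequality, there are at least $k/12$ good indices outside an event
$\mathcal F$ of probability at most $e^{-k/24}$.

Suppose that $\mathcal F$ does not occur and that $\theta>4\nu^2$. Then $\nu<\sqrt{\cE_j}/2$ for all
$j$, by \eqref{eq:energy-lower}. For good $j$, \eqref{eq:energy-upper} and \eqref{eq:energy-lower} give
\[
T_{j+1}-T_j\ge\frac{\cE_j}{4\tau^2}\ge\frac{T_j+\theta}{8\tau^2}.
\]
The sequence $T_j+\theta$ is nondecreasing and starts at or above $\theta$. So
\[
4\ge T_k+\theta\ge\theta\Big(1+\frac1{8\tau^2}\Big)^{k/12}.
\]
Choose $C_1$ so that the last factor is at least $N$ and $e^{-k/24}\le N^{-2}$. In all cases we then
have $\theta\le4\nu^2+4/N+2\cdot\mathbf 1_{\mathcal F}$. Since $s\le2$, taking $L^s$ norms proves the
lemma.
\end{proof}

\begin{lemma}[Removing several samples]\label{lem:cut}
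Let $U\subset V$ with $\#U\le2L$, let $\Delta=G_{V\setminus U}-G_V$, and let $u,v$ be deterministic
unit vectors.
\begin{enumerate}
\item[(i)] $\|u^\top\Delta v\|_s\le CL^3/N$.
\item[(ii)] If $t\in V$ and $d(t,U)>\ell$, then
$\E|u^\top a_t\;a_t^\top\Delta v|\le CL^3N^{-1-\beta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Remove the elements of $U$ one at a time and apply Lemma~\ref{lem:influence} at each step. This gives
$\|v^\top\Delta v\|_s\le CL^3/N$, and likewise for $u$. As $\Delta\succeq0$, (i) follows from the
Cauchy--Schwarz inequality.

In case (ii), the index $t$ is never removed, so the same argument gives
$\|a_t^\top\Delta a_t\|_s\le CL^3/N$. Also $a_t^\top\Delta a_t\le a_t^\top G_{V\setminus U}a_t\le1$. By
\eqref{eq:interp},
\[
\|(a_t^\top\Delta a_t)^{1/2}\|_r\le C(L^3/N)^{(s-1)/2}\le CL^{3/2}N^{-\beta}.
\]
By Cauchy--Schwarz and H\"older, the expectation in (ii) is at most
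\[
\|u^\top a_t\|_p\,\|(a_t^\top\Delta a_t)^{1/2}\|_r\,\|(v^\top\Delta v)^{1/2}\|_p
\le CN^{-1/2}\cdot L^{3/2}N^{-\beta}\cdot L^{3/2}N^{-1/2}.\qedhere
\]
\end{proof}

\paragraph{Step 2: Concentration.}
Return to the line, with $V=\{1,\dots,N\}$ and $I/2\preceq\Lambda\preceq3I/2$. Put $\tilde G:=\E G$ and
$P:=\tilde G^{-1}$. By operator convexity of the inverse, $(\Lambda+B)^{-1}\preceq\tilde G\preceq2I$.
Hence $I/2\preceq P\preceq CI$.

Fix unit vectors $u,v$. Reveal the $N+m-1\le2N$ variables $\xi_j$ in order, and let $d_j$ be the
martingale differences of $u^\top Gv$. At most $m$ samples depend on $\xi_j$. The resolvent with these
samples removed does not depend on $\xi_j$, so subtracting it from $G$ leaves $d_j$ unchanged.
Lemma~\ref{lem:cut}(i) therefore gives $\|d_j\|_s\le CL^3/N$. The von Bahr--Esseen inequality
\cite{vBE} states that martingale differences satisfy $\E|\sum_jd_j|^s\le2\sum_j\E|d_j|^s$ for
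$1\le s\le2$. It gives the case $U=\emptyset$ of
\begin{equation}\label{eq:conc}
\|u^\top(G_{V\setminus U}-\tilde G)v\|_s\le CL^3N^{1/s-1},\qquad
\|\E G_{V\setminus U}-\tilde G\|\le CL^3/N\qquad(\#U\le2L).
\end{equation}
The general case follows from Lemma~\ref{lem:cut}(i).

\paragraph{Step 3: Closing the loop.}
Taking expectations in $(\Lambda+AA^\top)G=I$ gives
\begin{equation}\label{eq:start}
u^\top(I-\Lambda\tilde G)v=\sum_{t=1}^N\E[u^\top a_t\;a_t^\top Gv].
\end{equation}
Write $\approx$ for equality up to an error $CL^6N^{-1-\beta}$. Fix $t$, and define the window and its
buffer by
\[
U=\{j:|j-t|\le\ell\},\qquad\partial=\{j:\ell<|j-t|<\ell+m\}.
\]
Then $\#(U\cup\partial)\le2L$. Assume first that $U\cup\partial\subset V$.

\emph{Isolating the window.} The matrix $H=G_{V\setminus(U\cup\partial)}$ is independent of $A_U$. Let
$D_H=(I+A_U^\top HA_U)^{-1}$, and let $\mathsf e_t\in\R^U$ be the coordinate vector of $t$.
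Lemma~\ref{lem:cut}(ii), applied to $\partial$, and \eqref{eq:wood1} give
\[
\E[u^\top a_t\;a_t^\top Gv]\approx\E[u^\top a_t\;a_t^\top G_{V\setminus\partial}v]
=\E[u^\top a_t\;\mathsf e_t^\top D_HA_U^\top Hv].
\]

\emph{Averaging the other samples.} Let $\tilde D=(I+A_U^\top\tilde GA_U)^{-1}$. Apply \eqref{eq:conc}
conditionally on $A_U$:
\[
\|A_U^\top(H-\tilde G)A_U\|_s\le\sum_{i,j\in U}CL^3N^{1/s-1}\big\||a_i|\,|a_j|\big\|_s
\le CL^5N^{1/s-1}.
\]
By \eqref{eq:res} and \eqref{eq:interp}, $\|D_H-\tilde D\|_r\le CL^5N^{-\beta}$. By independence and
\eqref{eq:mom}, $\|A_U^\top Hv\|_p\le C\sqrt{L/N}$. H\"older's inequality then shows that replacing
$D_H$ by $\tilde D$ costs at most $CL^6N^{-1-\beta}$.

After this replacement, $H$ appears linearly and is independent of the other factors, so it can be
replaced by $\E H$. Replacing $\E H$ by $\tilde G$ costs at most $CL^4/N^2$, by \eqref{eq:conc} and
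\eqref{eq:mom}. Using \eqref{eq:wood1} once more, we obtain
\begin{equation}\label{eq:local}
\E[u^\top a_t\;a_t^\top Gv]\approx\E[u^\top a_t\;\mathsf e_t^\top\tilde DA_U^\top\tilde Gv]
=\E[u^\top a_t\;a_t^\top(P+A_UA_U^\top)^{-1}v].
\end{equation}

\emph{Moving the window to the loop.} The matrix $A_U$ uses $2\ell+m\le L$ consecutive noise variables.
It therefore has the same law as $2\ell+1$ consecutive columns of $A_\circ$, and we may evaluate the
right side of \eqref{eq:local} on the loop. The other indices of the loop are at distance more than
$\ell$ from the center of the window. We restore them using Lemma~\ref{lem:cut}(ii) on the loop, with
the deterministic matrix $P\succeq I/2$ in the role of $\Lambda$. The law of the loop is invariant under
cyclic shifts, so we can then average over the position of the center:
\[
\E[u^\top a_t\;a_t^\top Gv]\approx
\frac1L\E[u^\top A_\circ A_\circ^\top(P+A_\circ A_\circ^\top)^{-1}v]=\frac1Nu^\top\cS_0\tilde Gv,
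\]
where $\cS_0:=\frac NL\E[A_\circ(I+\Gamma(\tilde G))^{-1}A_\circ^\top]$.

\emph{Summing over $t$.} At most $2L$ indices $t$ fail to satisfy $U\cup\partial\subset V$. For these,
both sides of the last display are bounded by $CN^{-1/2}$, since $|a_t^\top Gv|\le\sqrt2$ and
$\|\cS_0\|\le C$. Thus \eqref{eq:start} gives $\|I-(\Lambda+\cS_0)\tilde G\|\le CL^6N^{-\beta}$.
Multiplying by $P$ gives $\|P-\Lambda-\cS_0\|\le CL^6N^{-\beta}$.

By block inversion, $\tilde G-J(P)=v_0v_0^\top$ for a deterministic vector $v_0$ with $|v_0|^2\le2$. So
$\|\Gamma(\tilde G)-\Gamma(J(P))\|_s=\|A_\circ^\top v_0\|_p^2\le CL/N$. By \eqref{eq:res},
\eqref{eq:interp} and \eqref{eq:weight}, $\|\cS_0-\cS(P)\|\le CLN^{-\beta}$. We have proved
\begin{equation}\label{eq:approx}
\|P-\Lambda-\cS(P)\|\le CL^6N^{-\beta}.
\end{equation}
Lemma~\ref{lem:fp}(ii) now gives $\|\tilde G-\bar P_\Lambda^{-1}\|\le CL^6N^{-\beta}$. By
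\eqref{eq:conc} and \eqref{eq:interp}, $\|e^\top(G-\tilde G)e\|_r\le CL^3N^{-\beta}$. Together these
prove \eqref{eq:goal}.

\subsection{From the resolvent to the risk}\label{app:risk}

\paragraph{Part (a).}
By \eqref{eq:goal} with $\Lambda=I+\zeta B$,
\[
\|\phi(\zeta)-\bar\phi(\zeta)\|_r\le\epsilon:=CL^6N^{-\beta}\qquad\text{for }\zeta\in[-\zeta_0,\zeta_0].
\]
Let $\varsigma$ be the sign of the real random variable $\phi'(0)-\bar\phi'(0)$, and put
$\Psi(\zeta)=\E[\varsigma\,(\phi(\zeta)-\bar\phi(\zeta))]$. By Lemma~\ref{lem:fp}(iii), $\Psi$ is
analytic and bounded by $4$ for $|\zeta|<2\zeta_0$. By Cauchy's estimates, its Taylor polynomial
$\Psi_j$ of degree $j$ differs from $\Psi$ by at most $4\cdot2^{-j}$ on $[-\zeta_0,\zeta_0]$. Bernstein's
inequality for polynomials states that
$|\Psi_j'(0)|\le(j/\zeta_0)\max_{[-\zeta_0,\zeta_0]}|\Psi_j|$. Taking $j=\lceil\log_2N\rceil$ gives
\[
\E|\phi'(0)-\bar\phi'(0)|=\Psi_j'(0)\le\frac j{\zeta_0}\Big(\epsilon+\frac4N\Big)\le C\epsilon\log N .
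\]
By \eqref{eq:Rphi} and Lemma~\ref{lem:fp}(iv),
\[
\bar\phi(0)^2\,(\cR-\bar\cR)=\bar\phi'(0)-\phi'(0)+\cR\,\big(\bar\phi(0)^2-\phi(0)^2\big).
\]
We have $1/C\le\bar\phi(0)\le1$, $0<\phi(0)\le1$ and $\|\cR\|_s\le C$. H\"older's inequality yields
\begin{equation}\label{eq:final}
\E|\cR-\bar\cR|\le C\,\E|\phi'(0)-\bar\phi'(0)|+C\,\|\phi(0)-\bar\phi(0)\|_r .
\end{equation}
The right side is at most $C\epsilon\log N$, which proves (a).

\paragraph{Part (b).}
Define $\check A$ and $\check\phi$ from the new data. Put $G=(I+AA^\top)^{-1}$ and
$\check G=(I+\check A\check A^\top)^{-1}$. Then
\[
G-\check G=G(\check A-A)\check A^\top\check G+GA(\check A-A)^\top\check G,\qquad
\|GA\|\le\tfrac12,\qquad\|\check G\check A\|\le\tfrac12 .
\]
So $\|G-\check G\|\le\min(1,\|\check A-A\|)$. Since $r\ge2$, this gives
$\|G-\check G\|_r\le C\varepsilon^{1/r}$. Recall that $\phi(0)=e^\top Ge$ and $\phi'(0)=-e^\top GBGe$.
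Both change by at most $C\varepsilon^{1/r}$ in $L^r$ when $G$ is replaced by $\check G$. Inequality
\eqref{eq:final} used only \eqref{eq:Rphi} and the moment bound on the targets, so it also holds for the
new data. As $1/r=(p-2)/p$, this proves (b). \qed

\section{Proof of Corollary~\ref{cor:spectral}}\label{app:cor}

Keep the reductions $q=1$ and $\lambda=1$; the second multiplies $\chi$ by at most $K$. Let
$\Gamma_2(M):=\E[A_\circ^\top MA_\circ]$, and define $\cS_2$ like $\cS$ with $\Gamma_2$ in place of
$\Gamma$.

The proof of Lemma~\ref{lem:fp} uses that $\Gamma$ is real, linear and order preserving, together with
\eqref{eq:adjoint}. The map $\Gamma_2$ has the first three properties. It satisfies \eqref{eq:adjoint}
because $D$ is now deterministic. So the lemma holds for $\cS_2$, with \eqref{eq:Q} and \eqref{eq:Omega}
modified as follows: the matrices $Z_\circ^\top\bar QZ_\circ$ and
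$E_\circ^\top E_\circ+Z_\circ^\top\Omega Z_\circ$ are replaced by their expectations.

For $P\succeq I/2$, summing over entries gives $\|\Gamma(J(P))-\Gamma_2(J(P))\|_s\le CL^2\chi$. By
\eqref{eq:res}, \eqref{eq:interp} and \eqref{eq:weight}, $\|\cS(P)-\cS_2(P)\|\le CL^2\chi^{s-1}$. Thus
\eqref{eq:approx} and \eqref{eq:goal} hold for $\cS_2$ with this additional error.
Appendix~\ref{app:risk} then proves the stated bounds for the risk given by the modified equations.

It remains to identify that risk with $\bar\cR_2$. The two expected matrices above are circulant,
because the law of the loop is shift invariant. They are therefore diagonal in the basis $(f_\omega)$.
The first has eigenvalues $\Tr(\Sigma_z(\omega)\bar Q)=N\delta_\omega$, so
$D=\sum_\omega f_\omega f_\omega^*/(1+\delta_\omega)$. This gives the equations for $\bar Q_2$ and
$\bar W_2$. The second has eigenvalues $R_\omega:=\varrho_\omega+\Tr(\Sigma_z(\omega)\Omega)$, so
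\[
\Omega=\frac1{NL}\sum_\omega\frac{R_\omega}{(1+\delta_\omega)^2}\,\bar Q_2\Sigma_z(\omega)\bar Q_2,
\qquad\text{and hence}\qquad R=\varrho+\alpha R .
\]
The entries of $\alpha$ are nonnegative, and
\[
\sum_{\omega'}\alpha_{\omega\omega'}(1+\delta_{\omega'})
=\frac1N\Tr\big(\Sigma_z(\omega)(\bar Q_2-\bar Q_2^2)\big)\le\delta_\omega<1+\delta_\omega .
\]
So $\alpha$ has spectral radius less than $1$, and $R=(I_L-\alpha)^{-1}\varrho$. By Parseval's
identity, the risk \eqref{eq:Rbar} equals $L^{-1}\sum_\omega R_\omega=\bar\cR_2$. \qed

\section{Proof of Theorem~\ref{thm:esn}}\label{app:esn}

Constants may now depend on $\varphi$. The pairs $(z_t,y_t)$ with $z_t=x_t^{(T)}$ have memory
$m=T+h-1\le C\log N$. So $L$ is admissible in Theorem~\ref{thm:main} once $C'$ is large enough.

\paragraph{Moments.}
Put $\mu_t=\sum_k\|M_{t,k}\|$ and condition on $\eta$. The input $u_t$ is then a $\mu_t$-Lipschitz linear
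function of the Gaussian variables. Iterating the state equation shows that $z_t$ is an odd function of
these variables, with Lipschitz constant at most $\Pi_t:=K\sum_{j<T}\varphi^j\mu_{t-j}$. For a unit
vector $v$, the variable $v^\top z_t$ is thus conditionally centered, and Gaussian concentration gives
$\E[|v^\top z_t|^p\mid\eta]\le C\Pi_t^p$. Since $\|\Pi_t\|_p\le K^2/(1-\varphi)$ and $n\le KN$,
Assumptions~\ref{as:moments} and~\ref{as:scale} hold with a constant that does not depend on $T$.

\paragraph{Truncation.}
For $T'>T$, contraction gives $|x_t^{(T')}-x_t^{(T)}|\le\varphi^T|x_{t-T}^{(T'-T)}|$. By the previous
paragraph, the right side has $L^2$ norm at most $C\varphi^T\sqrt N$. This proves that the stationary
state exists. For our choice of $T$ it also gives $\|x_t-z_t\|_2\le CN^{-1/2}$.

Bounding the operator norm by the Frobenius norm, we may apply Theorem~\ref{thm:main}(b) to
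$\check Z=[x_1,\dots,x_N]$ and $\check Y=Y$ with $\varepsilon\le C/N$. The additional error is at most
$CN^{-(p-2)/p}\le CN^{-\beta}$. Testing on $(x_1,y_1)$ instead of $(z_1,y_1)$ changes the matrix $B$ in
\eqref{eq:Rphi} by at most $CN^{-1/2}$ in operator norm. Since $\E|w|^2\le C$, this changes the risk by
at most $CN^{-1/2}$ in $L^1$. Finally $L^6\log N\le C\log^{25}N$, which proves the first bound.

\paragraph{Deterministic filters.}
If the $M_{t,k}$ are deterministic, each column $z_i$ of $Z_\circ$ is a $C$-Lipschitz function of
$(g_1,\dots,g_L)$. For $\|M\|\le1$, the gradient of $z_i^\top Mz_j$ has norm at most $C(|z_i|+|z_j|)$
almost everywhere. The Gaussian Poincar\'e inequality gives $\operatorname{Var}(z_i^\top Mz_j)\le CN$.
Hence $\chi\le CN^{-1/2}$ and $\chi^{(p-2)/2}\le CN^{-\beta}$. Corollary~\ref{cor:spectral} gives the
second bound. \qed

\end{document}
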